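# Tightness of the Local-Search Inequality for Non-Monotone Submodular Functions over Multiple Matroids

Claude

*Autonomous unpublished manuscript*

Lee, Sviridenko and Vondrák proved the following for a non-negative submodular function $f$, $k\ge2$ matroid constraints and any fixed $\gamma>k-1$. In time polynomial in $n$ and $1/\varepsilon$, local search finds a feasible set $S$ with $(1+\gamma+\varepsilon)f(S)\ge f(S\cup C)+\gamma f(S\cap C)$ for every feasible $C$. The approximation factors derived from this inequality have since been beaten for large $k$. We show that for non-monotone $f$, no algorithm in the value-oracle model improves the coefficient $\gamma$. If $k\ge3$ and $1\le\gamma<k-1$, then $2^{\Omega(n)}$ queries are required for some constant $\varepsilon>0$, even with partition matroids. If $k\ge 2$ and $1\le\gamma<k-1+1/p$, then $\Omega(n^{p+1})$ queries are required for $\varepsilon=\Theta(1/n^2)$. More generally, in any class of $k$-extendible systems with natural closure properties, the attainable coefficients are exactly those attained by bounded-size local search.

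We also settle the question, left open by the same authors, of whether their analysis of iterated local search is tight. With $r\ge2$ rounds and large exchanges, the worst-case factor is $1/\max\{kr/(r-1),\,k+1+1/k\}$. So their bound is tight for their $k$ rounds, one more round improves it (from $1/4$ to $2/7$ for two matroids), and further rounds do not.

*Key words:* matroid; submodular function; local search; query complexity

*MSC2000 Subject Classification:* Primary: 68W25, 68Q17; Secondary: 05B35, 90C27

---

**Introduction.** Let $f$ be a non-negative submodular function on a ground set $E$ of size $n$, given by a value oracle. We do not assume that $f$ is monotone. Let $\mathcal I$ be an *independence system* on $E$, that is, a non-empty family closed under taking subsets, and call its members *feasible*. Our main case is the intersection of $k$ matroids. For $\gamma\ge1$ and $\varepsilon\ge0$, we say that a feasible set $S$ is *$(\gamma,\varepsilon)$-certified* if

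$$(1+\gamma+\varepsilon)\,f(S)\ \ge\ f(S\cup C)+\gamma\, f(S\cap C)\qquad\text{for all } C\in\mathcal I. \tag{1}$$

Up to the error term, this says that what $C$ would add to $S$ is at most $\gamma$ times what $S$ would lose by shrinking to $S\cap C$. For linear $f$ and $\varepsilon=0$, it is the notion of a certified solution of Makarychev and Makarychev [15].

A task *requires $q(n)$ queries* if, for infinitely many $n$, every randomized algorithm that succeeds with probability at least $1/2$ on all instances makes at least $q(n)$ value queries on some instance. The algorithm may know $\mathcal I$, query infeasible sets, and compute for as long as it likes.

The system $\mathcal I$ is *$k$-extendible* [16] if, whenever $X\subseteq Y\in\mathcal I$, $e\notin Y$ and $X+e\in\mathcal I$, there is $Z\subseteq Y\setminus X$ with $|Z|\le k$ and $(Y\setminus Z)+e\in\mathcal I$. An intersection of $k$ matroids is $k$-extendible. We use four operations on independence systems:

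- *deleting* elements;
- *contracting* a feasible set $T$, which gives the system $\{X\subseteq E\setminus T: X\cup T\in\mathcal I\}$;
- *duplicating* an element, where a feasible set may use at most one copy;
- adding a *free* element, which may be added to any feasible set.

A class of systems is *closed* if it is closed under all four. Intersections of $k$ matroids form a closed class, and so do $k$-extendible systems.

**Previous Results.** The greedy algorithm is a $1/(k+1)$-approximation for monotone functions under $k$ matroid constraints [10]. Lee, Sviridenko and Vondrák [14] analyzed local search with exchanges that add up to $2p$ elements. Their main result is that, for $k\ge2$, it finds a $(k-1+1/p,\varepsilon)$-certified set in time $n^{O(kp)}/\varepsilon$ [14, Lemmas 3.1 and 3.2]. This gives factors arbitrarily close to $1/k$ for monotone functions and $1/(k-1)$ for linear ones.

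For non-monotone functions they use the iteration of Lee, Mirrokni, Nagarajan and Sviridenko [13] and obtain a factor arbitrarily close to $1/(k+1+\frac1{k-1})$. This argument depends on the term $f(S\cap C)$. So does the algorithm of Buchbinder and Feldman [4] for one matroid, which uses a continuous form of (1).

The examples in [14, §5], which build on Arkin and Hassin [2], show that the analysis of local search is tight for linear and monotone functions. They say nothing about other algorithms, and for large $k$ other algorithms achieve better approximation factors. Following Singer and Thiery [17], Feldman and Ward [9] obtained $1/(0.819k+o(k))$, also for non-monotone functions. Singer and Thiery [18] reached $1/(k/2+o(k))$ for monotone functions. Hajiaghayi and Mittal [11] showed that $1/(k/4+o(k))$ is the optimal factor for linear functions. For non-monotone functions and small $k$, we know of no improvement on [14], and the tightness of that analysis is left open there.

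For $k$-extendible systems, Chatziafratis, Roughgarden and Vondrák [5] showed that the locality gap for linear functions is $k^2$. Better guarantees are available without local search. The greedy algorithm is $(k,0)$-certified for linear functions [1], and non-monotone functions admit a $k/(k+1)^2$-approximation [8]. Exponential lower bounds are known for finding *exact* local optima (see [3]). They do not apply to (1), since local search finds approximate local optima in polynomial time.

**Our Results and Techniques.** We prove that the coefficient in the main inequality of [14] is optimal among all algorithms (Theorem 3.1). For $k\ge3$ partition matroids, any $1\le\gamma<k-1$ requires exponentially many queries, with a constant $\varepsilon$ depending on $k$ and $\gamma$. For $k\ge2$, any $1\le\gamma<k-1+1/p$ requires $\Omega(n^{p+1})$ queries when $\varepsilon=\Theta(1/n^2)$. Thus the exponent of the running time must also grow linearly with $p$, as it does in [14].

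The reason is not specific to matroids. In every closed class of $k$-extendible systems, a coefficient $\gamma$ is attainable with $\mathrm{poly}(n,1/\varepsilon)$ queries if and only if local search with exchanges of some fixed size has locality gap at most $\gamma$ for *linear* functions (Theorem 3.2). For the class of all $k$-extendible systems the threshold is $k^2$, although approximation within a factor $O(k)$ is easy.

These lower bounds concern inequality (1) for non-monotone functions. They are not inapproximability results, since our hard functions have a large constant term.

The proof turns a bad local optimum $A$ and a better solution $B$ into a hard instance. First we hide $B$ among decoy copies, by the method of Feige, Mirrokni and Vondrák [7] (see also [19]). This alone is not enough, because an algorithm could accept some loss in value and move to a set in which the decoys make $B$ unattractive. The new ingredient is a single *switch* element. It creates a violation of (1) at every set the algorithm can find, except those close to $A$. Near $A$, the hidden copy of $B$ violates (1).

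Our second result determines the worst-case factor of iterated local search with $r\ge2$ rounds (Theorems 4.1 and 5.1). As $p\to\infty$ and $\varepsilon\to0$, it tends to $1/\rho(k,r)$, where

$$\rho(k,r)=\max\Big\{\frac{kr}{r-1},\ k+1+\frac1k\Big\}.$$

The worst case is taken over instances and over choices of improving exchanges. For $r=k$ this is the bound of [14], which is therefore tight. For $r=k+1$ it improves $1/4$ to $2/7$ for two matroids, and $2/9$ to $3/13$ for three. No larger number of rounds does better.

In §1, we collect three facts about submodular functions. In §2, we construct the hard instances, and in §3 we derive the lower bounds from them. In §4, we analyze iterated local search, and in §5 we give the matching examples.

## 1. Three Facts about Submodular Functions.

We write $\chi_e=\chi_e(X)$ for the indicator of $e\in X$, and $x_+$ for $\max\{x,0\}$.

**Lemma 1.1** *If $h$ is non-decreasing and submodular and does not depend on the element $e$, then $(1-\chi_e)h$ is submodular.*

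*Proof.* The marginal value of $e$ at $X$ is $-h(X)$. The marginal value of any other element $e'$ is $(1-\chi_e(X))(h(X+e')-h(X))$. Both are non-increasing in $X$. □

**Lemma 1.2** *Let $\varphi(x)=\lambda(x-t)_+^2$ with $\lambda,t\ge0$, and let $H,R$ be disjoint sets. Put $a=|X\cap H|$ and $b=|X\cap R|$. Then $X\mapsto\varphi(a-b)-\varphi(a+b)$ is submodular.*

*Proof.* Let $\psi(a,b)=\varphi(a+b)-\varphi(a-b)$. Its partial derivatives are
$$\partial_a\psi=\varphi'(a+b)-\varphi'(a-b),\qquad \partial_b\psi=\varphi'(a+b)+\varphi'(a-b).$$
Because $\varphi'$ is non-decreasing and convex, both are non-decreasing in $a$ and in $b$ for $a,b\ge0$. Hence so are the unit increments of $\psi$. □

The third fact is the argument behind Lemmas 1.1 and 1.2 of [14].

**Lemma 1.3** *Let $f$ be submodular. Order $S\cup C$ so that $S\cap C$ comes first, then $S\setminus C$, then $C\setminus S$. Let $v(e)$ be the marginal value of $e$ with respect to its predecessors. Then $v(S\setminus C)=f(S)-f(S\cap C)$ and $v(C\setminus S)=f(S\cup C)-f(S)$. Moreover, for all $K\subseteq S\setminus C$ and $L\subseteq C\setminus S$,*
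$$f((S\setminus K)\cup L)-f(S)\ \ge\ v(L)-v(K).$$

*Proof.* The two equalities telescope. If we add $K$ to $S\setminus K$ in order, each element is added to a superset of its predecessors, so $f(S)-f(S\setminus K)\le v(K)$. If we add $L$ to $S\setminus K$ in order, each element is added to a subset of its predecessors, so $f((S\setminus K)\cup L)-f(S\setminus K)\ge v(L)$. □

## 2. From Locality Gaps to Hard Instances.

### 2.1 The construction.

We start from a linear instance with a strict local optimum.

**Definition 2.1** *Let $\gamma\ge1$, let $s\ge1$ be an integer, and let $0<\theta\le1/8$. A* $(\gamma,s,\theta)$-gap instance *is an independence system whose ground set is the disjoint union of two feasible sets $A$ and $B$, together with weights $w\ge0$ that are at least $1$ on $B$, such that*

*(i) $w(A\setminus X)\ge(1+4\theta)\,w(X\cap B)$ for every feasible $X$ with $|X\cap B|\le s$, and*

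*(ii) $g:=w(B)-\gamma\,w(A)>0$.*

Fix such an instance, and let $N=|B|$ and $W=\max_{b\in B}w(b)$. Also fix integers $m\ge2$ and $0\le t\le s$. Replace each $b\in B$ by $m$ copies $(b,1),\dots,(b,m)$ of weight $w(b)$, and add a free element $u$, the switch. The resulting system $(E,\mathcal I)$ has $n=|A|+mN+1$ elements.

For $X\subseteq E$, let $\alpha(X)=w(A\setminus X)$. Let $\ell(X)$ be the number of copies in $X$, and let $\beta(X)$ be their total weight. For $\sigma:B\to\{1,\dots,m\}$, define
$$H_\sigma=\{(b,\sigma(b)):b\in B\},\qquad d_\sigma(X)=2|X\cap H_\sigma|-\ell(X).$$
The set $H_\sigma$ is feasible, and $d_\sigma(X)$ is the number of copies in $X$ that lie in $H_\sigma$ minus the number that do not. Set

$$\lambda=\frac{2W(s+1)}{(s+1-t)^2},\qquad \varphi(x)=\lambda(x-t)_+^2,\qquad \Delta=\min\Big\{s,\ \frac{\theta^2g}{6+48\lambda N}\Big\},$$
$$\eta=2\Delta/\theta,\qquad \Lambda=w(A)+mWN+\eta+\lambda m^2N^2 .$$

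Since $(x-t)^2/x$ increases for $x>t$, the choice of $\lambda$ gives

$$\varphi(x)\ge2Wx\qquad\text{for } x\ge s+1. \tag{2}$$

Our functions are

$$f_0(X)=\Lambda-\varphi(\ell(X))+\begin{cases}\beta(X)-\alpha(X)&\text{if }u\notin X,\\ -\theta\,(\alpha(X)+\beta(X))-\eta&\text{if }u\in X,\end{cases}$$

$$f_\sigma(X)=f_0(X)+\varphi(d_\sigma(X)).$$

Note that $f_\sigma\ge f_0$, with equality at $X$ whenever $d_\sigma(X)\le t$.

**Lemma 2.1** *The functions $f_0$ and $f_\sigma$ are non-negative and submodular, and $f_0\le2\Lambda$.*

*Proof.* The bounds $0\le f_0\le2\Lambda$ follow from $\alpha\le w(A)$, $\beta\le mWN$ and $\ell\le mN$. The term defined by cases equals
$$-\theta(\alpha+\beta)-\eta+(1-\chi_u)\big(\eta+(1+\theta)\beta-(1-\theta)\alpha\big).$$
The last factor is modular and non-decreasing, so this term is submodular by Lemma 1.1. The function $-\varphi(\ell)$ is submodular because $\varphi$ is convex, and $\varphi(d_\sigma)-\varphi(\ell)$ is submodular by Lemma 1.2. □

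### 2.2 Certified sets reveal the hidden solution.

The next lemma is the heart of the argument.

**Lemma 2.2** *Let $\varepsilon\le\Delta/(2\Lambda)$. If $X$ is $(\gamma,\varepsilon)$-certified for $f_\sigma$, then $d_\sigma(X)>t$.*

*Proof.* Suppose that $X$ is certified and $d_\sigma(X)\le t$. Then $f_\sigma(X)=f_0(X)\le2\Lambda$, so every feasible $C$ satisfies

$$\big[f_\sigma(X\cup C)-f_\sigma(X)\big]+\gamma\big[f_\sigma(X\cap C)-f_\sigma(X)\big]\ \le\ \Delta. \tag{3}$$

Because $f_0\le f_\sigma$ with equality at $X$, inequality (3) also holds for $f_0$. We use it for $f_0$ in the first three steps. Write $\alpha,\beta,\ell$ for $\alpha(X),\beta(X),\ell(X)$.

*Step 1: $u\notin X$.* Suppose that $u\in X$. For $C=A+u$, we have $f_0(X\cup C)-f_0(X)=\theta\alpha$ and $f_0(X\cap C)\ge f_0(X)$. Hence $\alpha\le\Delta/\theta$. But then
$$f_0(X-u)-f_0(X)=\eta+(1+\theta)\beta-(1-\theta)\alpha\ \ge\ \eta-\alpha\ \ge\ \Delta/\theta\ >\ \Delta,$$
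which contradicts (3) for $C=X-u$.

*Step 2: $\ell\le s$.* Otherwise, (2) gives
$$f_0(X\cap A)-f_0(X)=\varphi(\ell)-\beta\ \ge\ W\ell\ >\ s\ \ge\ \Delta,$$
which contradicts (3) for $C=X\cap A$.

*Step 3: $\ell\le\beta\le\alpha\le3\Delta/\theta^2$.* By Step 2 and Definition 2.1(i), we have $\alpha\ge(1+4\theta)\beta$. Also $\beta\ge\ell$, because copies have weight at least $1$. Since $\theta\le1/8$, we have $(1+\theta)/(1+4\theta)\le1-2\theta$. Therefore (3) for $C=X+u$ gives
$$\Delta\ \ge\ f_0(X+u)-f_0(X)=(1-\theta)\alpha-(1+\theta)\beta-\eta\ \ge\ \theta\alpha-\eta .$$
So $\alpha\le(\Delta+\eta)/\theta\le3\Delta/\theta^2$.

*Step 4: $C=H_\sigma$ violates (3).* Let $j$ be the number of copies in $X$ outside $H_\sigma$. Then $j\le\ell\le\min\{\alpha,N\}$. The set $X\cup H_\sigma$ contains $N+j$ copies, and $d_\sigma(X\cup H_\sigma)=N-j$. Since $\varphi'\le4\lambda N$ on $[0,2N]$,
$$f_\sigma(X\cup H_\sigma)\ \ge\ \Lambda+w(B)-\alpha-8\lambda Nj .$$
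On subsets of $H_\sigma$ the two $\varphi$-terms cancel, so $f_\sigma(X\cap H_\sigma)\ge\Lambda-w(A)$. Finally, $f_\sigma(X)\le\Lambda$ because $\beta\le\alpha$. The left-hand side of (3) is therefore at least
$$g-(1+8\lambda N)\,\alpha\ \ge\ g-(1+8\lambda N)\frac{3\Delta}{\theta^2}\ \ge\ \frac g2\ >\ \Delta .$$
This is a contradiction. □

### 2.3 Counting queries.

Let $\sigma$ be uniformly random, and let $\pi=\max_{X\subseteq E}\Pr[d_\sigma(X)>t]$.

**Lemma 2.3** *Let $\varepsilon\le\Delta/(2\Lambda)$. If an algorithm makes at most $q$ queries and, for every $f_\sigma$, finds a $(\gamma,\varepsilon)$-certified set with probability at least $1/2$, then $q+1\ge1/(2\pi)$.*

*Proof.* Fix the random bits and run the algorithm on $f_0$. Its queries and its output are at most $q+1$ sets that do not depend on $\sigma$. With probability at least $1-(q+1)\pi$, all of them have $d_\sigma\le t$. In that event the run on $f_\sigma$ is identical, and its output is not certified, by Lemma 2.2. Averaging over the random bits gives $(q+1)\pi\ge1/2$. □

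We apply this in two ranges of parameters.

**Lemma 2.4** *Fix $\gamma$ and $\theta$. On the systems $(E,\mathcal I)$ constructed above, finding a $(\gamma,\varepsilon)$-certified set requires*

*(a) $\Omega(n^{p+1})$ queries for $\varepsilon=c/n^2$, if we start from one fixed $(\gamma,p,\theta)$-gap instance;*

*(b) $2^{\Omega(n)}$ queries for $\varepsilon=c$, if we start from a family of $(\gamma,s,\theta)$-gap instances with $N\to\infty$, $|A|=O(N)$, $W=O(1)$, $s=\Theta(N)$ and $g=\Omega(N)$.*

*In both cases $c>0$ is a constant.*

*Proof.* (a) Take $t=s=p$ and let $m\to\infty$. Then $n=\Theta(m)$, $\Delta$ is a constant, and $\Lambda=O(n^2)$. If $d_\sigma(X)>p$, then $\ell(X)<2N$ and $|X\cap H_\sigma|\ge p+1$. Any given $p+1$ copies all lie in $H_\sigma$ with probability at most $m^{-(p+1)}$. Hence $\pi\le\binom{2N}{p+1}m^{-(p+1)}=O(n^{-(p+1)})$.

(b) Take $m=2$ and $t=\lfloor s/2\rfloor$. Then $n=\Theta(N)$, $\lambda=O(1/N)$ and $\Delta=\Theta(N)$. Since $w(A)<w(B)\le WN$, we also have $\Lambda=O(N)$. For fixed $X$, the quantity $d_\sigma(X)$ is a sum of independent uniform signs, one for each $b$ that has exactly one copy in $X$. Hoeffding's inequality gives $\pi\le e^{-t^2/(2N)}=2^{-\Omega(n)}$.

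In both cases, Lemma 2.3 completes the proof. □

## 3. Optimality of Local Search.

### 3.1 Intersections of $k$ matroids.

As in [14, §5], let $G$ be the union of $k$ perfect matchings between two sets $A$ and $B$ of size $N$. Each matching defines a partition matroid that allows at most one end of each of its edges. The feasible sets are then the stable sets of $G$. Write $\Gamma(L)$ for the neighborhood of $L\subseteq B$. A feasible set $X$ satisfies $A\setminus X\supseteq\Gamma(X\cap B)$, so we need graphs in which small sets have many neighbors. Both parts of the next lemma are standard (see [2, 12]).

**Lemma 3.1** *(a) For $k\ge2$ and $p\ge1$, there is such a graph with $|\Gamma(L)|\ge(k-1)|L|+1$ whenever $1\le|L|\le p$. It can be chosen with $N$ arbitrarily large.*

*(b) For $1\le\kappa<k-1$, there is $\delta>0$ such that for every $N$, there is such a graph with $|\Gamma(L)|\ge\kappa|L|$ whenever $|L|\le\delta N$.*

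*Proof.* (a) Take a $k$-regular bipartite graph of girth greater than $2p$, for example the bipartite double cover of a graph from [6]. It splits into $k$ perfect matchings, and disjoint copies make $N$ large. The $k|L|$ edges at $L$ form a forest on $L\cup\Gamma(L)$, so $k|L|\le|L|+|\Gamma(L)|-1$.

(b) Choose the matchings independently and uniformly at random, and let $i\le\delta N$. The probability that some set $L$ of size $i$ has all its neighbors in a set of size $\lfloor\kappa i\rfloor$ is at most
$$\Big(\frac{eN}{i}\Big)^{i}\Big(\frac{eN}{\kappa i}\Big)^{\kappa i}\Big(\frac{\kappa i}{N}\Big)^{ki}=\Big(e^{1+\kappa}\kappa^{k-\kappa}\,(i/N)^{k-1-\kappa}\Big)^{i}.$$
For small enough $\delta$ this is at most $3^{-i}$, and $\sum_{i\ge1}3^{-i}<1$. □

**Theorem 3.1** *Consider the task of finding a $(\gamma,\varepsilon)$-certified set for a non-negative submodular function subject to $k$ partition matroid constraints.*

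*(a) For $k\ge3$ and $1\le\gamma<k-1$, there is a constant $\varepsilon>0$ for which the task requires $2^{\Omega(n)}$ queries.*

*(b) For $k\ge2$, $p\ge1$ and $1\le\gamma<k-1+1/p$, there is a constant $c>0$ such that the task requires $\Omega(n^{p+1})$ queries when $\varepsilon=c/n^2$.*

*Proof.* For (a), choose $\kappa$ with $\gamma<\kappa<k-1$, take the graphs of Lemma 3.1(b), and let $s=\lfloor\delta N\rfloor$. For (b), let $\kappa=k-1+1/p$, take one graph from Lemma 3.1(a), and let $s=p$. In both cases $|\Gamma(L)|\ge\kappa|L|$ whenever $|L|\le s$.

Choose $W>\gamma$ and $0<\theta\le1/8$ with $(1+4\theta)W\le\kappa$. Give weight $1$ to the elements of $A$ and weight $W$ to those of $B$. This is a $(\gamma,s,\theta)$-gap instance with $g=(W-\gamma)N$. Duplicating elements and adding $u$ keeps all $k$ matroids partition matroids. Now (a) follows from Lemma 2.4(b), and (b) follows from Lemma 2.4(a). □

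Together with [14], this shows that for $k\ge2$ matroids, a coefficient $\gamma\ge1$ is attainable with $\mathrm{poly}(n,1/\varepsilon)$ queries exactly when $\gamma>k-1$. Indeed, if $\gamma\le k-1$, then part (b) applies for every $p$.

### 3.2 General constraints.

Given weights $w\ge0$, call a feasible set $A$ *$p$-locally optimal* if $w(X)\le w(A)$ for every feasible $X$ with $|X\setminus A|\le p$. For a class $\mathcal C$ of independence systems, the *locality gap* $\gamma_p(\mathcal C)$ is the least $\gamma\ge1$ such that $w(B)\le\gamma\,w(A)$ for every system in $\mathcal C$, all weights $w\ge0$, every $p$-locally optimal $A$ and every feasible $B$.

**Theorem 3.2** *Let $\mathcal C$ be a closed class of $k$-extendible systems, and fix $p\ge1$ and $\gamma\ge1$. Consider the task of finding a $(\gamma,\varepsilon)$-certified set for a non-negative submodular function over a system in $\mathcal C$.*

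*(a) If $\gamma\ge\gamma_p(\mathcal C)$, then for every $0<\varepsilon\le1$, local search solves the task with $n^{O(kp)}/\varepsilon$ value and feasibility queries.*

*(b) If $\gamma<\gamma_p(\mathcal C)$, then for some constant $c>0$, the task requires $\Omega(n^{p+1})$ queries when $\varepsilon=c/n^2$.*

*In particular, $\mathrm{poly}(n,1/\varepsilon)$ queries suffice if and only if $\gamma\ge\gamma_p(\mathcal C)$ for some $p$.*

*Proof.* (a) Let $\delta=\varepsilon/((1+\gamma)n)$. Start from the best of $\emptyset$ and the feasible singletons. While possible, make a feasible exchange that adds at most $p$ elements, deletes at most $kp$, and multiplies the value by more than $1+\delta$. No feasible set is worth more than $n$ times the starting set, so there are $O(\delta^{-1}\log n)$ steps.

Let $S$ be the final set, let $C$ be feasible, and put $\tau=\delta f(S)$. With $v$ as in Lemma 1.3, define
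$$w(e)=v(e)+\tau\quad(e\in S\setminus C),\qquad w(e)=(v(e)-\tau)_+\quad(e\in C\setminus S).$$
Deleting a single element gains at most $\tau$, so $w\ge0$ by Lemma 1.3.

Contract $S\cap C$ and delete all elements outside $S\cup C$. We claim that $S\setminus C$ is $p$-locally optimal in the resulting system. Let $(S\setminus K)\cup L$ be feasible, where $K\subseteq S\setminus C$, $L\subseteq C\setminus S$ and $|L|\le p$. We must show that $w(L)\le w(K)$, so we may assume that $L$ is non-empty and that $w>0$ on $L$.

Applying $k$-extendibility once for each element of $L$, we find $K'\subseteq K$ with $|K'|\le kp$ such that $(S\setminus K')\cup L$ is feasible. This exchange gains at most $\tau$. Lemma 1.3 then gives
$$w(L)\le v(L)-\tau\le v(K')\le w(K')\le w(K),$$
which proves the claim. Hence $w(C\setminus S)\le\gamma\,w(S\setminus C)$, and so
$$f(S\cup C)-f(S)-n\tau\ \le\ \gamma\,\big(f(S)-f(S\cap C)+n\tau\big).$$
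This is (1), because $(1+\gamma)n\tau=\varepsilon f(S)$.

(b) Some system in $\mathcal C$ has weights $w$, a $p$-locally optimal set $A$, and a feasible set $B$ with $w(B)>\gamma\,w(A)$. Since $\gamma\ge1$, we also have $w(B\setminus A)>\gamma\,w(A\setminus B)$. Contract $A\cap B$. Delete the elements outside $A\cup B$ and the elements of $B\setminus A$ of weight zero.

Now $A$ and $B$ are disjoint, and $w(A\setminus X)\ge w(X\cap B)$ for all feasible $X$ with $|X\cap B|\le p$. Divide the weights on $B$ by $1+4\theta$, where $\theta$ is small enough to preserve $w(B)>\gamma\,w(A)$. Then scale all weights so that those on $B$ are at least $1$. This is a $(\gamma,p,\theta)$-gap instance, and the systems built from it in §2 belong to $\mathcal C$. Lemma 2.4(a) applies. □

**Corollary 3.1** *For non-negative submodular functions over $k$-extendible systems with fixed $k\ge2$, a $(k^2,\varepsilon)$-certified set can be found in time $\mathrm{poly}(n,1/\varepsilon)$. For every $1\le\gamma<k^2$, there is a constant $\varepsilon>0$ for which finding a $(\gamma,\varepsilon)$-certified set requires $2^{\Omega(n)}$ queries.*

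*Proof.* By [5, Theorem 5.3], if a feasible set in a $k$-extendible system cannot be improved by adding one element and deleting at most $k$, then it has at least $1/k^2$ of the maximum weight. So $\gamma_1\le k^2$, and Theorem 3.2(a) gives the first claim.

For the second claim we use the example of [5, §5.2]. Choose $1\le W<k$ and $\zeta>0$ with $(1-\zeta)kW>\gamma$. Let $|A|=P$ and $|B|=N=\lfloor(1-\zeta)kP\rfloor$. A set with $a$ elements of $A$ and $b$ elements of $B$ is feasible if $a+kb\le P$ or $ka+b\le N$. This system is $k$-extendible, because deleting any $k$ elements lowers both left-hand sides by at least $k$, while adding one element raises them by at most $k$.

If $b\le s:=\lfloor\zeta P/k\rfloor$, then either inequality implies $P-a\ge kb$. Give weight $1$ to the elements of $A$ and weight $W$ to those of $B$, and choose $0<\theta\le1/8$ with $(1+4\theta)W\le k$. As $P\to\infty$, these instances satisfy the hypotheses of Lemma 2.4(b). □

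## 4. Iterated local search.

We now return to $k\ge2$ matroids. The algorithm of [13, 14] with $r$ rounds sets $V_1=E$. In round $i$, it finds a set $S_i$ by local search on $V_i$ and sets $V_{i+1}=V_i\setminus S_i$. It outputs the best $S_i$.

The local search starts from a best singleton. It applies any feasible exchange that adds at most $2p$ elements, deletes at most $2kp$, and multiplies the value by at least $1+\varepsilon_0/((k+1)n)$, where $0<\varepsilon_0\le1$. By [14, Lemma 3.2], the set $S_i$ is $(k-1+1/p,\varepsilon)$-certified within $V_i$, where $\varepsilon=(k+1/p)\varepsilon_0$.

The analysis in [14] stops at $r=k$, where the terms $f(S_i\cap C)$ are used up. We observe that one more such term is available, because $S_1$ is at least about as good as its own subsets.

**Theorem 4.1** *For $k,r\ge2$, iterated local search returns a set of value at least $OPT/(\rho(k,r)+2/p+2\varepsilon)$. In particular, for fixed $k\ge2$ and $\delta>0$, there is a deterministic polynomial-time $1/(k+1+1/k+\delta)$-approximation for maximizing a non-negative submodular function subject to $k$ matroid constraints.*

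*Proof.* We may assume that $r\le k+1$, since further rounds cannot hurt. Let $C$ be optimal, and put $C_i=C\cap V_i$, $T_i=C\cap S_i$ and $M=\max_if(S_i)$. Inequality (1) for $S_i$ and $C_i$ gives

$$f(S_i\cup C_i)+(k-1)f(T_i)\ \le\ (k+1/p+\varepsilon)M. \tag{4}$$

Inequality (1) for $S_1$ and $T_1$ gives $f(T_1)\le(1+\varepsilon)M$.

The sets $S_i$ are disjoint, so submodularity and induction on $j$ give
$$\sum_{i\le j}f(S_i\cup C)\ \ge\ (j-1)f(C)+f(C\cup S_1\cup\dots\cup S_j).$$
Non-negative submodular functions are subadditive, so $f(S_i\cup C)\le f(S_i\cup C_i)+\sum_{j<i}f(T_j)$. Combining the two,

$$(r-1)f(C)\ \le\ \sum_{i=1}^r\big(f(S_i\cup C_i)+(r-i)f(T_i)\big). \tag{5}$$

If $r\le k$, then (4) bounds every term of (5). Hence $f(C)\le\frac r{r-1}(k+1/p+\varepsilon)M$.

If $r=k+1$, then (4) bounds every term except for one extra copy of $f(T_1)$. Hence
$$k\,f(C)\le(k+1)(k+1/p+\varepsilon)M+(1+\varepsilon)M.$$
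In both cases $f(C)\le(\rho(k,r)+2/p+2\varepsilon)M$. □

## 5. Tightness for every number of rounds.

Both of our examples extend the monotone example of [14, Proposition 5.2]. Let $q=2p$ and $\mu=kq$. Apply Lemma 3.1(a) with $k+1$ matchings and sets of size up to $q$. This gives a graph on $A=\{a_1,\dots,a_N\}$ and $B=\{b_1,\dots,b_N\}$, where $N\ge4\mu$ is arbitrarily large.

Number the vertices so that one matching is $\{a_jb_j:1\le j\le N\}$, and let the other $k$ matchings define partition matroids as in §3.1. Duplicate the elements of $A$ to obtain copies $A^i=\{a^i_1,\dots,a^i_N\}$. All other elements introduced below are free.

For a set $J$ of superscripts, let $c_J(X)$ be the number of indices $j$ such that $X$ contains $b_j$ or some $a_j^i$ with $i\in J$. Let
$$g_J(X)=c_J(X)+(k-1)|X\cap B|.$$
Both functions are non-decreasing and submodular.

**Lemma 5.1** *If $X$ is feasible and $|X\cap B|\le q$, then $g_J(X)\le N$.*

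*Proof.* Let $L=X\cap B$. An index $j$ with $b_j\in L$ contributes $k$ to $g_J(X)$, and it has $a_j\in\Gamma(L)$. Any other index with $a_j\in\Gamma(L)$ contributes $0$, because the matroids exclude all copies of $a_j$. Each remaining index contributes at most $1$. So $g_J(X)\le k|L|+N-|\Gamma(L)|\le N$. □

In the executions below, each $S_i$ is built from a best singleton by adding one element at a time. Each addition gains at least $1/k$, the value stays at most $2N$, and at least $2N$ elements remain in the ground set. So every addition is an admissible exchange. It then suffices to check that $f(X)\le f(S_i)$ for every feasible $X\subseteq V_i$ with $|X\setminus S_i|\le q$. We call such a set $X$ a *neighbor* of $S_i$.

**Proposition 5.1** *For $k,r\ge2$, there is an instance with $OPT\ge\frac{kr}{r-1}N$ and an execution in which $f(S_i)=N+\mu$ for all $i\le r$.*

*Proof.* Use the copies $A^1,\dots,A^r$ and a set $Y=\{y_1,\dots,y_r\}$ of free elements. With $J=\{1,\dots,r\}$, define
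$$f(X)=\frac{k}{r-1}\,|X\cap B|\cdot|Y\setminus X|+\big(c_J(X)-|X\cap B|\big)+\mu\min\{1,|X\cap Y|\}.$$
The first term is a positive multiple of $\sum_i(1-\chi_{y_i})|X\cap B|$. So $f$ is non-negative, and it is submodular by Lemma 1.1. Also $f(B)=\frac{kr}{r-1}N$.

In round $i$, start from $y_i$, which is a best singleton because $\mu\ge2k$. Build $S_i=A^i+y_i$, which has value $N+\mu$. A neighbor $X$ has $|X\cap B|\le q$. If $X$ meets $Y$, then $f(X)\le g_J(X)+\mu\le N+\mu$. If it does not, then $f(X)=g_J(X)+\frac k{r-1}|X\cap B|\le N+\mu$. □

This example weakens as $r$ grows. In the next one, the first two rounds remove part of the optimum, and all later rounds are trapped in the monotone example.

**Proposition 5.2** *For $k\ge2$ and $r\ge3$, there is an instance with $OPT\ge(k+1+1/k)N$ and an execution in which $f(S_i)\le N+4\mu$ for all $i\le r$.*

*Proof.* Use the copies $A^2,\dots,A^r$ and let $J=\{3,\dots,r\}$. Add free elements $x,x',y$, a set $Z=\{z_1,\dots,z_r\}$ of free elements, and a set $D$ of $N$ free elements.

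Let $h(X)=N$ if $x\in X$, and $h(X)=c_J(X)$ otherwise. This is a coverage function, in which $x$ covers every index. Define

$$\begin{aligned}f(X)={}&N(1-\chi_x)\chi_{x'}+(1-\chi_y)\,h(X)+(1-\chi_x)\,\frac{|X\cap D|+(k-1)\,g_{\{2\}}(X)}{k}\\&+\mu\big(2\chi_x+\chi_{x'}+\chi_y+\min\{1,|X\cap Z|\}\big).\end{aligned}$$

This function is non-negative, and it is submodular by Lemma 1.1. The set $B\cup D\cup\{x'\}$ is feasible and has value at least
$$N+N+\frac{N+(k-1)kN}{k}=\Big(k+1+\frac1k\Big)N.$$

*Round 1.* Start from the best singleton $x$ and build $S_1=\{x,x',z_1\}$, which has value $N+4\mu$. If a neighbor contains $x$, then the first and third terms vanish, and its value is at most $\max\{N+4\mu,5\mu\}=N+4\mu$. If it does not contain $x$, then each of its at most $q$ new elements contributes at most $k$ to the second and third terms together. Its value is then at most $N+kq+3\mu=N+4\mu$.

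*Round 2.* The elements $x$ and $x'$ are gone. Start from $y$ and build $S_2=\{y,z_2\}\cup D\cup A^2$, which has value $N+2\mu$. For any neighbor, the third term is at most $N$ by Lemma 5.1. If the neighbor contains $y$, then the second term vanishes and the last is at most $2\mu$. If it does not, then the second term is at most $q\le\mu$ and the last is at most $\mu$. In both cases its value is at most $N+2\mu$.

*Rounds $i\ge3$.* On the remaining elements, $f(X)=g_J(X)+\mu\min\{1,|X\cap Z|\}$. Start from $z_i$ and build $S_i=A^i+z_i$, which has value $N+\mu$. No neighbor is better, by Lemma 5.1. □

We have $\rho(k,r)=kr/(r-1)$ for $r\le k$, and $\rho(k,r)=k+1+1/k$ for $r\ge k+1$. Letting $N\to\infty$ in the two propositions gives the following.

**Theorem 5.1** *For all $k,r\ge2$, $p\ge1$, $0<\varepsilon_0\le1$ and $0<\delta<1$, there is a non-negative submodular function, together with $k$ partition matroids, on which some execution of iterated local search with $r$ rounds returns a set of value at most $OPT/(\rho(k,r)-\delta)$.*

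In particular, Theorem 4.1 of [14] is tight, since $\rho(k,k)=k+1+\frac1{k-1}$.

One question remains. Steps 1 and 2 in the proof of Lemma 2.2 rely on negative marginal values, and the lower bound of Corollary 3.1 is false for linear functions by [1]. We do not know whether $k-1$ is also the threshold for (1) when $f$ is monotone submodular.
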